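# Local separation bounds for adaptive tests of qualitative hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiple test of the hypothesis that the mean of a Gaussian vector with unknown variance lies in a closed convex set. In the separation bound of Baraud, Huet and Laurent, a model of dimension $D$ costs about $3D\sigma^2$ or more, whatever the alternative. We reduce this cost to a term of order $\sigma^2\sqrt D$ plus a quantity $\kappa$ which depends on the alternative, never exceeds $D\sigma^2/4$, and is often negligible. We prove that the constant 1 in front of $\kappa$ is optimal. For positivity under a margin condition, we deduce polynomially faster rates, which are minimax up to logarithms. For convexity, we obtain the exact adaptive rate over Hölderian balls of regularity $s\in]1/4,1[$.

**Mathematics Subject Classification.** 62G10, 62G20.

*Keywords and phrases:* Adaptive test, convex hypothesis, conditional test, separation rate, margin condition.

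## 1. Introduction

Suppose that one observes
$$\mathbf Y=\mathbf f+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
with $\mathbf f\in\mathbb R^n$ and $\sigma>0$ both unknown. Given a nonempty closed convex set $\mathcal C$, the problem is to test "$\mathbf f\in\mathcal C$". Our examples are the cones $\mathcal C_{\ge0}$, $\mathcal C_\nearrow$ and $\mathcal C_\smile$ of nonnegative, nondecreasing and convex sequences. We write $d$ for the Euclidean distance and set $d_n=d/\sqrt n$.

Baraud, Huet and Laurent [3] treat cones by means of linear spaces $S_m$ of dimensions $D_m$. Their Theorem 1 guarantees a prescribed power when
$$d^2(\mathbf f,\mathcal C)\ge3\inf_m\left[d^2(\mathbf f,S_m)+w_m\right],\tag{2}$$
where $w_m\ge(D_m-1)\sigma^2$ for every $\mathbf f$. This is the cost of estimating $\mathbf f$. They point out that $\sqrt{D_m}$ can replace $D_m$ when $\mathcal C$ is a linear space [2]. They also observe that their test of monotonicity loses power near strongly increasing vectors.

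We show that both remarks are governed by one quantity. We replace (2) by
$$d(\mathbf f,\mathcal C)\ge\min_m\left[d(\mathbf f,S_m)+\sqrt{\kappa_m(\mathbf f)+v_m}\right].\tag{3}$$
Here $v_m$ is essentially of order $\sigma^2\sqrt{D_m}$, as for a linear hypothesis. The term $\kappa_m(\mathbf f)\in[0,\sigma^2D_m/4]$ accounts for the constraints that are satisfied with a slack comparable to the noise. Constraints that are binding, or far from binding, contribute little to it. We also show that no test satisfies (3) for all cones with $(1-\eta)\kappa_m$ in place of $\kappa_m$.

An important case is the regression model $f_i=F(i/n)$. For $s\in]0,1]$ and $L>0$, let $\mathcal H_s(L)$ be the set of vectors obtained from functions with $|F(x)-F(y)|\le L|x-y|^s$ on $[0,1]$. Inequality (2) yields the squared rate $n^{-2s/(2s+1)}$ for $d_n$. For positivity, Juditsky and Nemirovski [15] proved in white noise that this is the worst-case rate, up to logarithms. We show that any polynomial margin condition on the small positive values of $F$ changes the exponent, and we determine the new exponent.

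For general convex subsets of $\mathbb R^D$ and known variance, Blanchard, Carpentier and Gutzeit [7] bound the separation distance by $(2+o(1))\sigma\sqrt D$. They prove that this order is attained by the orthant up to logarithms, and obtain better bounds for sets with a rounded boundary. Even in the worst case, (3) lowers their constant 2 to $1/2$. Wei, Wainwright and Guntuboyina [21] and Han, Sen and Shen [11] study the power of likelihood ratio tests against alternatives subject to a convex constraint. The tests of [4, 9] are designed for local discrepancies rather than for the Euclidean distance.

For polyhedra, the test that we apply within each model is known. It is the conditional test of Wollan and Dykstra [22] and Iverson and Harp [14], whose level was established by Al Mohamad *et al.* [1] and by Cox and Shi [8]. We adapt their conditioning argument to our setting. Our contribution concerns the power: to our knowledge, (3), its optimality and the rates under a margin condition are new.

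The test is defined in Section 2 and its performances are stated in Section 3. Section 4 gives examples and lower bounds, and Section 5 contains the proofs.

## 2. The testing procedure

Let $\mathcal S_n$ be a linear subspace of $\mathbb R^n$ of codimension $N\ge1$. Let $\{S_m,m\in\mathcal M\}$ be a finite collection of subspaces of $\mathcal S_n$, with dimensions $D_m\geq 1$ and orthogonal projectors $\Pi_m$. For each $m$, choose a closed convex set $K_m$ such that
$$\Pi_m(\mathcal C)\subset K_m\subset S_m.$$
The following condition from [3] is needed only where we mention it.

**Property (S):** $\Pi_m(\mathcal C)\subset\mathcal C$ for all $m\in\mathcal M$.

When it holds, we take $K_m=\mathcal C\cap S_m$.

For $x\in S_m$, let $P_m(x)$ be the point of $K_m$ nearest to $x$, and let $R_m(x)=x-P_m(x)$. The map $R_m$ is Lipschitz, so it almost surely has a derivative $A_m:S_m\to S_m$ at $X_m=\Pi_m\mathbf Y$. If $X_m\in K_m$, set $p_m=1$. Otherwise, set
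$$B_m=\frac{\|R_m(X_m)\|^2}{\|R_m(X_m)\|^2+d^2(\mathbf Y,\mathcal S_n)},\qquad q_m(t)=\frac{\det\big(I+(t-1)A_m\big)}{t}\,(1-t^2B_m)^{N/2-1},$$
and
$$p_m=\int_1^{B_m^{-1/2}}q_m(t)\,dt\Big/\int_0^{B_m^{-1/2}}q_m(t)\,dt.$$
Given $\alpha\in]0,1[$ and positive weights with $\sum_m\alpha_m\le\alpha$, the hypothesis is rejected when
$$T_\alpha=\max_{m\in\mathcal M}(\alpha_m-p_m)>0.$$

If $K_m$ is a polyhedron, $A_m$ is a projector whose rank $k$ is that of the constraints active at $P_m(X_m)$. Then $p_m$ is the probability that a Fisher variable with $k$ and $N$ degrees of freedom exceeds $Nd^2(X_m,K_m)/(k\,d^2(\mathbf Y,\mathcal S_n))$. Thus the statistic of [3] is compared with a data-dependent threshold, and no simulation is required.

## 3. Non asymptotic performances of the test

### 3.1. Level and power of the test

We describe the power through the quantities
$$\mu_m(\mathbf f)=E_{\mathbf f}\big\langle R_m(X_m),\ \Pi_m\mathbf f-P_m(X_m)\big\rangle,$$
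$$\kappa_m(\mathbf f)=E_{\mathbf f}\big\langle R_m(X_m),\ P_m(X_m)-P_m(\Pi_m\mathbf f)\big\rangle.$$
The data select a half-space containing $K_m$, with outer normal $R_m(X_m)$. The first quantity measures how much $\Pi_m\mathbf f$ violates this constraint on average. The second measures the average slack of the constraint at the point of $K_m$ nearest to $\Pi_m\mathbf f$.

**Theorem 1.** *For all $\mathbf f\in\mathcal C$, $P_{\mathbf f}(T_\alpha>0)\le\alpha$.*

*There is a numerical constant $C_0$ for which the following holds. For $\beta\in]0,1[$, let $\Lambda_m=\log(5/(\alpha_m\beta))$, $\mathcal M_\beta=\{m\in\mathcal M,\ N\ge8\Lambda_m\}$ and*
$$v_m=C_0\left[\sigma^2\sqrt{D_m\Big(1+\frac{D_m}N\Big)\Lambda_m}+\sigma^2\Lambda_m+\frac{D_m+\Lambda_m}{N}\,d^2(\mathbf f,\mathcal S_n)\right].$$
*Then $P_{\mathbf f}(T_\alpha\le0)\le\beta$ under any one of the following conditions:*

*(a) $\mu_m(\mathbf f)\ge v_m$ for some $m\in\mathcal M_\beta$;*

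*(b) $d^2(\Pi_m\mathbf f,K_m)\ge\kappa_m(\mathbf f)+v_m$ for some $m\in\mathcal M_\beta$;*

*(c) Property (S) holds and*
$$d(\mathbf f,\mathcal C)\ge\min_{m\in\mathcal M_\beta}\left[d(\mathbf f,S_m)+\sqrt{\kappa_m(\mathbf f)+v_m}\right].$$

The next result makes these conditions explicit. For $h\in K_m$, let $\delta_m(h)$ be the statistical dimension of the tangent cone to $K_m$ at $h$. This is the mean squared norm of the projection of a standard Gaussian vector onto that cone.

**Proposition 1.** *Let $\mathbf f\in\mathbb R^n$ and $m\in\mathcal M$.*

*(i) We have $\mu_m(\mathbf f)\ge d^2(\Pi_m\mathbf f,K_m)-\kappa_m(\mathbf f)$ and*
$$0\le\kappa_m(\mathbf f)\le\min\left\{\sigma^2D_m/4,\ E_{\mathbf f}\langle P_m(X_m),\boldsymbol\varepsilon\rangle\right\}.$$
*If $K_m$ is an affine space, then $\kappa_m(\mathbf f)=0$.*

*(ii) Suppose that $K_m$ is a cone, and let $\mathbf f_t=tP_m(\Pi_m\mathbf f)+R_m(\Pi_m\mathbf f)$ for $t>0$. These vectors are all at the same distance from $K_m$, and*
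$$\lim_{t\to\infty}\kappa_m(\mathbf f_t)=0,\qquad\int_0^\infty\kappa_m(\mathbf f_t)\,\frac{dt}t\le\frac{\sigma^2D_m}2.$$

*(iii) For all $h\in K_m$,*
$$\mu_m(\mathbf f)\ge\tfrac12d^2(\Pi_m\mathbf f,K_m)-\tfrac12\sigma^2\delta_m(h)-\sigma\sqrt{\delta_m(h)}\,\|\Pi_m\mathbf f-h\|.$$

**Comments.**

- By (i), the square of the bracket in (c) is at most $3d^2(\mathbf f,S_m)+\frac38\sigma^2D_m+\frac32v_m$. Moreover, $v_m=o(\sigma^2D_m)$ when $\Lambda_m=o(D_m\wedge N)$ and $d^2(\mathbf f,\mathcal S_n)=o(\sigma^2N)$. In that regime, the variance term of (2) is asymptotically divided by at least 8, for every alternative.
- For a linear hypothesis, $\kappa_m=0$ and we recover the order $\sqrt{D_m}$ of [2].
- By (ii), the order $\sqrt{D_m}$ holds for every cone once the component of the signal lying in the cone is scaled up sufficiently. This is the situation in which the test of [3] loses power.
- Two features of [3] are not retained. Its Condition (A) also allows nonconvex sets that are stable under addition. Its calibration by simulation may also be better than the weights $\alpha_m$ for very redundant collections. Under the assumptions of both theorems, running both tests at level $\alpha/2$ gives both guarantees.

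### 3.2. Uniform rates of testing

In this section, $n$ is a power of 2 and $\mathcal M=\{2,4,\dots,n/2\}$. The space $S_m$ consists of the vectors that are constant on each of $m$ consecutive blocks of length $n/m$. We take $\mathcal S_n=S_{n/2}$ and $\alpha_m=\alpha/|\mathcal M|$. The constants below may depend on $\alpha,\beta,\sigma$ and the parameters of the class, but not on $n$. Of these quantities, the tests use only $\alpha$.

For $\gamma,M>0$, let
$$\mathcal H_{s,\gamma}(L,M)=\left\{\mathbf f\in\mathcal H_s(L),\ \ \forall t>0,\ \ |\{i,\ 0<f_i\le t\}|\le nMt^\gamma\right\}.$$
This is a one-sided form of the margin condition of Mammen and Tsybakov [17]. It places no restriction on the negative values of $\mathbf f$ or on its zeros.

**Corollary 1.** *Let $\mathcal C=\mathcal C_{\ge0}$ and $s\in[1/4,1]$. There is a constant $C$ such that, for $n$ large enough, $P_{\mathbf f}(T_\alpha>0)\ge1-\beta$ for all $\mathbf f\in\mathcal H_{s,\gamma}(L,M)$ satisfying*
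$$d_n^2(\mathbf f,\mathcal C)\ge C\left[n^{-\frac{s(2+\gamma)}{2s+1}}+\sqrt{\log\log n}\ n^{-\frac{4s+1}{4s+2}}\right].$$

The cone $\mathcal C_\smile$ does not have Property (S) for these spaces. However, the block averages of a convex sequence form a convex sequence. We may therefore take for $K_m$ the vectors of $S_m$ whose $m$ values form a convex sequence.

**Corollary 2.** *Let $\mathcal C=\mathcal C_\smile$ and $s\in]1/4,1[$. There is a constant $C$ such that, for $n$ large enough, $P_{\mathbf f}(T_\alpha>0)\ge1-\beta$ for all $\mathbf f\in\mathcal H_s(L)$ satisfying*
$$d_n^2(\mathbf f,\mathcal C)\ge C\left(\frac{\sqrt{\log\log n}}n\right)^{\frac{4s}{4s+1}}.$$

**Comment.** Both rates are polynomially faster than $n^{-2s/(2s+1)}$. The first has an elbow at $s\gamma=1/2$. For $s=\gamma=1$, its exponent is $5/6$ instead of $2/3$. The second is the adaptive rate of Spokoiny [19] for a simple hypothesis. Gayraud and Pouet [10] obtained such rates for composite hypotheses of small entropy, whereas here the level holds over the whole unbounded cone.

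## 4. Examples and lower bounds

### 4.1. Two examples

*Positivity.* Let $Z$ be a standard normal variable and $e(z)=E(Z-z)_+$. If $K_m$ is the orthant in an orthonormal basis of $S_m$, and $\Pi_m\mathbf f$ has coordinates $\sigma\theta_j$, the definitions give
$$\mu_m(\mathbf f)=-\sigma^2\sum_j\theta_je(\theta_j),\qquad\kappa_m(\mathbf f)=\sigma^2\sum_{\theta_j>0}\theta_je(\theta_j).\tag{4}$$

This formula shows that the test of [3] does not satisfy Theorem 1. Take $n=2D$ with $D$ even, and a single model $S_m=\mathcal S_n$ spanned by the first $D$ coordinates. Let $\mathbf f\in S_m$ have half of its $\theta_j$ equal to $-1/4$ and half equal to 3.

After division by $D$, the ratio used in [3] tends to $\frac12E(Z+1/4)_+^2+\frac12E(Z-3)_+^2<0.37$, while its threshold tends to $1/2$. Its power therefore tends to 0. On the other hand, $\mu_m(\mathbf f)>0.06\,\sigma^2D$, so our power tends to 1.

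*Monotonicity.* Let $\mathcal C=\mathcal C_\nearrow$, and let each $S_m$ consist of the vectors that are constant on the intervals of some partition of $\{1,\dots,n\}$. Suppose that the projection $g$ of $\mathbf f$ onto $\mathcal C$ takes $k$ values. Then $h=\Pi_mg$ takes at most $2k$ values, so $\delta_m(h)\le2k\log(en)$ by [5, Sect. 3]. Also $\|\Pi_m\mathbf f-h\|\le d(\mathbf f,\mathcal C)$.

If $d(\mathbf f,S_m)\le d(\mathbf f,\mathcal C)/2$, Proposition 1(iii) gives $\mu_m(\mathbf f)\ge d^2(\mathbf f,\mathcal C)/16-5\sigma^2\delta_m(h)$. Hence, for a numerical constant $C$, the power is at least $1-\beta$ as soon as
$$d^2(\mathbf f,\mathcal C)\ge C\Big(\min_{m\in\mathcal M_\beta}\left[d^2(\mathbf f,S_m)+v_m\right]+\sigma^2k\log(en)\Big).$$

### 4.2. Lower bounds

Assume that $\alpha+\beta<1$. We say that a test *fails at* $\mathbf f$ if it accepts with $P_{\mathbf f}$-probability larger than $\beta$. The results below hold even when $\sigma$ is known.

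Take again $n=2D$ and a single model $S=\mathcal S_n$ of dimension $D$, with $\mathcal C\subset S$. For large $D$, Theorem 1 guarantees the power at every $\mathbf f\in S$ such that
$$d^2(\mathbf f,\mathcal C)\ge\kappa(\mathbf f)+C(\alpha,\beta)\sigma^2\sqrt D.$$
The order of the second term is already necessary for $\mathcal C=\{0\}$, see [13]. The first term is necessary together with its constant.

**Theorem 2.** *Let $\eta\in]0,1[$, and let $k=k(D)$ satisfy $k\to\infty$ and $k/D\to0$. For $D$ large enough, there is a polyhedral cone $\mathcal C\subset S$ such that every level-$\alpha$ test of $\mathcal C$ fails at some $\mathbf f\in S$ with*
$$\kappa(\mathbf f)\le(1+\eta)k\sigma^2\qquad\text{and}\qquad d^2(\mathbf f,\mathcal C)\ge(1-\eta)k\sigma^2.$$

**Comment.** Suppose that $\sqrt D\ll k\ll D$. In the worst case over cones, the minimax squared separation over $\{\mathbf f\in S,\ \kappa(\mathbf f)\le k\sigma^2\}$ is then $(1+o(1))k\sigma^2$. Our test attains it without knowing $k$ or $\sigma$. When $k$ is of order $D$, we do not know the best constant.

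**Proposition 2.** *Consider the setting of Section 3.2. In each statement, $c>0$ is a constant and $n$ is large enough.*

*(i) Every level-$\alpha$ test of $\mathcal C_{\ge0}$ fails at some $\mathbf f\in\mathcal H_{s,\gamma}(L,M)$ with*
$$d_n^2(\mathbf f,\mathcal C_{\ge0})\ge c\left[n^{-\frac{s(2+\gamma)}{2s+1}}(\log n)^{-4-2\gamma}+n^{-\frac{4s+1}{4s+2}}\right].$$

*(ii) Let $1/4<s_1<s_2<1$. For every level-$\alpha$ test of $\mathcal C_\smile$, there are $s\in[s_1,s_2]$ and $\mathbf f\in\mathcal H_s(L)$ at which it fails, with $d_n^2(\mathbf f,\mathcal C_\smile)\ge c(\sqrt{\log\log n}/n)^{4s/(4s+1)}$.*

## 5. Proofs

In Sections 5.1 to 5.3, we fix $m$ and drop it from the notation. Dividing $\mathbf Y$ and $K$ by $\sigma$ leaves $p$ unchanged, so we assume there that $\sigma=1$. We write
$$X=\theta+\xi,\qquad\theta=\Pi\mathbf f,\qquad\xi\sim\mathcal N(0,I_D),\qquad W=d(\mathbf Y,\mathcal S_n).$$
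The variables $X$ and $W$ are independent.

We use the following standard properties of projections. First,
$$\langle R(x),y-P(x)\rangle\le0\quad\text{for all }x\in S,\ y\in K.\tag{5}$$
The map $R$ is 1-Lipschitz and is the gradient of the convex function $d^2(\cdot,K)/2$. Wherever it exists, its derivative $A(x)$ is thus symmetric with eigenvalues in $[0,1]$.

For $t>0$, the map $\Psi_t=P+tR$ satisfies $P\circ\Psi_t=P$ and $R\circ\Psi_t=tR$. Consequently $A(x)R(x)=R(x)$ and $\Psi_s\circ\Psi_t=\Psi_{st}$. In particular, $\Psi_t$ is a bi-Lipschitz bijection of $S$, with Jacobian $j_t(x)=\det(I+(t-1)A(x))$. For measurable $h\ge0$,
$$\int h(x)\,dx=\int h(\Psi_t(x))\,j_t(x)\,dx.\tag{6}$$
Jacobians of this kind are classical in tube formulas; see [20] for their use in testing.

### 5.1. Level of the test

Let $\mathbf f\in\mathcal C$, so that $\theta\in K$. By the union bound, it suffices to prove that $P_{\mathbf f}(p<u)\le u$ for $u\in]0,1[$.

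Let $U=\{z\in S,\ 1\le\|R(z)\|\le e\}$. For $x\notin K$, we have $\int_0^\infty\mathbb 1_U(\Psi_{1/t}(x))\,dt/t=1$. Fubini's theorem and (6) give
$$\int_{S\setminus K}h(x)\,dx=\int_U\int_0^\infty h(\Psi_t(z))\,\frac{j_t(z)}t\,dt\,dz.\tag{7}$$

The density of $W$ is proportional to $w^{N-1}e^{-w^2/2}\ell(w)$, where $\ell(w)$ is the average of $\cosh(w\langle\omega,\mathbf f\rangle)$ over the unit vectors $\omega$ of $\mathcal S_n^\perp$. The function $\ell$ is nondecreasing.

We apply (7) to the law of $(X,W)$ on $\{X\notin K\}$. For fixed $z$, we change from $(t,w)$ to $(\varrho,v)\in]0,\infty[\times]0,1[$, where
$$t\|R(z)\|=\varrho v,\qquad w=\varrho\sqrt{1-v^2}.$$
Then $dt\,dw=\varrho\|R(z)\|^{-1}(1-v^2)^{-1/2}d\varrho\,dv$, and
$$\|\Psi_t(z)-\theta\|^2+w^2=\|P(z)-\theta\|^2+2t\langle R(z),P(z)-\theta\rangle+\varrho^2.$$
Given $(z,\varrho)$, the density of $v$ is therefore proportional to $Q(v)H(v)$, with
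$$Q(v)=\frac{j_t(z)}t(1-v^2)^{N/2-1},\qquad H(v)=e^{-t\langle R(z),P(z)-\theta\rangle}\ell(w).$$
By (5), $H$ is nonincreasing in $v$.

For almost every $(z,t)$, the map $R$ is differentiable at both $z$ and $\Psi_t(z)$. The chain rule then gives $j_s(\Psi_t(z))=j_{st}(z)/j_t(z)$ for all $s>0$. At the data point $(\Psi_t(z),w)$, we thus have $B=v^2$, and $q(s)$ is proportional to $Q(sv)$. Hence
$$p=\int_v^1Q\Big/\int_0^1Q.$$
The event $\{p<u\}$ is an interval $\{v>v_u\}$, which has probability $u$ under the density proportional to $Q$. Reweighting by the nonincreasing function $H$ cannot increase this probability. Since $p=1$ on $\{X\in K\}$, the result follows.

### 5.2. Proof of Proposition 1

Set
$$g=P(\theta),\qquad r=\theta-g,\qquad a=P(X)-g,\qquad b=R(X)-r.$$
Then $a+b=\xi$. By (5), $\langle r,a\rangle\le0\le\langle R(X),a\rangle$. Since $\langle a,b\rangle=\langle a,\xi\rangle-\|a\|^2$, we get
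$$0\le\langle R(X),a\rangle\le\langle a,b\rangle\le\min\{\|\xi\|^2/4,\ \langle a,\xi\rangle\}.\tag{8}$$
Taking expectations gives the bounds on $\kappa=E\langle R(X),a\rangle$. Moreover,
$$\mu=E\langle R(X),r-a\rangle=\|r\|^2+E\langle\xi-a,r\rangle-\kappa\ge\|r\|^2-\kappa.$$
If $K$ is affine, $R(X)$ is orthogonal to $a$. This proves (i).

For (ii), $r$ belongs to the polar cone and is orthogonal to $g$. Thus $P(tg+r)=tg$ and $d(\mathbf f_t,K)=\|r\|$. The function $\varphi(t)=Ed^2(tg+r+\xi,K)$ is convex on $[0,\infty[$. Because $\langle R(x),P(x)\rangle=0$ for a cone,
$$\kappa(\mathbf f_t)=-tE\langle R(tg+r+\xi),g\rangle=-t\varphi'(t)/2.$$
So $\varphi$ is nonincreasing. It satisfies $\varphi(0)\le\|r\|^2+D$, and $\varphi\ge\|r\|^2$ by Jensen's inequality. This gives the integral bound. By convexity, $\kappa(\mathbf f_t)\le\varphi(t/2)-\varphi(t)$, which tends to 0.

For (iii), note that
$$\mu=E\|\theta-P(X)\|^2-E\langle\xi,P(X)-h\rangle.$$
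Let $\zeta$ be the norm of the projection of $\xi$ onto the tangent cone at $h$. This cone contains $P(X)-h$, so
$$\langle\xi,P(X)-h\rangle\le\zeta\|P(X)-h\|\le\tfrac12\zeta^2+\tfrac12\|P(X)-\theta\|^2+\zeta\|\theta-h\|.$$
We conclude using $E\zeta^2=\delta(h)$ and $\|\theta-P(X)\|\ge d(\theta,K)$.

### 5.3. The power of the test

Under Property (S), $d(\theta,K)\ge d(\mathbf f,\mathcal C)-d(\mathbf f,S)$, so (c) implies (b). By Proposition 1(i), (b) implies (a). We therefore assume (a).

Write $\rho=\|R(X)\|$ and $k=\operatorname{tr}A(X)\in[0,D]$. In this section, $C$ denotes numerical constants. We use two lemmas, whose proofs come at the end of the section.

**Lemma 1.** *If $N\ge2$ and $X\notin K$, then for all $u\in]0,1[$,*
$$2\log(1/p)\ge(N-2)\log(1+u\rho^2/W^2)+k\log(1-u).$$

**Lemma 2.** *If $\mu\ge0$, then with probability at least $1-3e^{-\Lambda}$,*
$$\rho^2-k\ge\mu/2-C\sqrt{(D+\Lambda)\Lambda}.$$

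Set
$$V=\sqrt{\big(D(1+D/N)+\Lambda\big)\Lambda},\qquad u=\frac{\Lambda}{2V}\le\frac12,\qquad y=\frac{k(u+u^2)+2\Lambda}{N-2}.$$
We have $Du\le\min(V,\sqrt{N\Lambda})/2$. As $N\ge8\Lambda\ge8$, this gives $y\le2\sqrt{\Lambda/N}<1$ and $ku+2\Lambda/u\le5V$.

Now $-\log(1-u)\le u+u^2$ and $e^y-1\le y(1+y)$. Lemma 1 therefore shows that $p\le e^{-\Lambda}<\alpha_m$ whenever
$$\rho^2\ge\frac{(1+y)W^2}{N-2}\,(k+5V).\tag{9}$$

Let $d_0=d(\mathbf f,\mathcal S_n)$. We use the inequality $P(\chi^2_N>N+2\sqrt{N\Lambda}+2\Lambda)\le e^{-\Lambda}$ of [16], and the Gaussian tail bound for the cross term in $W^2$. With probability at least $1-2e^{-\Lambda}$,
$$W^2\le N+2\sqrt{N\Lambda}+4\Lambda+2d_0^2.$$
On this event,
$$\frac{(1+y)W^2}{N-2}\le1+C\sqrt{\Lambda/N}+Cd_0^2/N.$$
Since $D\sqrt{\Lambda/N}\le V\le C(D+\Lambda)$, the right-hand side of (9) is then at most
$$k+C\left[V+(D+\Lambda)d_0^2/N\right].$$
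If $C_0$ is large enough, Lemma 2 shows that (9) holds with probability at least $1-5e^{-\Lambda}\ge1-\beta$. This proves Theorem 1.

*Proof of Lemma 1.* Let $\lambda_1=1,\lambda_2,\dots,\lambda_D$ be the eigenvalues of $A(X)$. The function
$$q(t)=(1-t^2B)^{N/2-1}\prod_{i\ge2}(1-\lambda_i+\lambda_it)$$
is log-concave on $]0,B^{-1/2}[$. With $t_0=\sqrt{1-u}$, it follows that $q(t)\le q(t-1+t_0)\,q(1)/q(t_0)$ for $t\ge1$. Integrating gives $p\le q(1)/q(t_0)$.

Finally, $1-\lambda_i+\lambda_it_0\ge t_0^{\lambda_i}$ and $B/(1-B)=\rho^2/W^2$. Hence
$$q(t_0)/q(1)\ge t_0^k(1+u\rho^2/W^2)^{N/2-1}.\qquad\square$$

*Proof of Lemma 2.* With the notation of Section 5.2, write
$$\rho^2-k=G+(\langle b,\xi\rangle-k),\qquad G=\rho^2-\langle b,\xi\rangle.$$
By (8), $\|a\|^2+\|b\|^2\le\|\xi\|^2$.

The second term is centred by Stein's identity, and its variance is computed in [6]. To obtain an exponential bound, apply (6) with $t=1+\lambda$, $\lambda>0$, and with $h$ the density of $\mathcal N(\theta+\lambda r,I_D)$. As $\Psi_{1+\lambda}(X)-\theta-\lambda r=\xi+\lambda b$, we find
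$$E\left[j_{1+\lambda}(X)\exp\left(-\lambda\langle b,\xi\rangle-\lambda^2\|b\|^2/2\right)\right]=1.$$
Moreover, $\log j_{1+\lambda}(X)\ge\lambda k-\lambda^2D/2$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$k-\langle b,\xi\rangle\le\lambda(D+\|\xi\|^2)/2+\Lambda/\lambda.$$
Also $\|\xi\|^2\le2D+3\Lambda$ with probability at least $1-e^{-\Lambda}$. Choosing $\lambda=\sqrt{\Lambda/(D+\Lambda)}$, we have on these two events
$$k-\langle b,\xi\rangle\le\tfrac52\sqrt{(D+\Lambda)\Lambda}.\tag{10}$$

For the first term, expansion gives
$$G=\langle R(X),\theta-P(X)\rangle+\langle r,\xi\rangle=\|r\|^2+2\langle r,b\rangle-\langle a,b\rangle.$$
The first expression shows that $EG=\mu$. The second shows that $G$ is locally Lipschitz in $\xi$, with gradient $2Ar-(I-A)b-Aa$ almost everywhere. Hence $\|\nabla G\|^2\le8\|r\|^2+4\|\xi\|^2$.

The Maurey–Pisier inequality [18, Th. 2.2] states that $Ee^{\lambda(EG-G)}\le E\exp(\pi^2\lambda^2\|\nabla G\|^2/8)$. For $0<\lambda\le1/5$, it yields
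$$Ee^{\lambda(\mu-G)}\le e^{10\lambda^2\|r\|^2}(1-10\lambda^2)^{-D/2}\le e^{\lambda^2\nu},\qquad\nu=10(\|r\|^2+D).$$
Taking $1/\lambda=5+\sqrt{\nu/\Lambda}$, we get $G\ge\mu-2\sqrt{\nu\Lambda}-5\Lambda$ with probability at least $1-e^{-\Lambda}$.

By Proposition 1(i), $\|r\|^2\le\mu+D/4$. Therefore $2\sqrt{\nu\Lambda}\le\mu/2+20\Lambda+8\sqrt{D\Lambda}$. Together with (10), this proves the lemma. $\square$

### 5.4. Proofs of the corollaries

From now on, constants may depend on the parameters listed in Section 3.2. For large $n$, we have $\mathcal M_\beta=\mathcal M$ and $\Lambda_m\le C\log\log n$. For $\mathbf f\in\mathcal H_s(L)$ with $s\ge1/4$, we also have $d^2(\mathbf f,\mathcal S_n)\le L^2\sqrt n$. Hence
$$v_m\le C\sqrt{m\log\log n}\qquad\text{whenever }m\ge\log\log n.\tag{11}$$
Let $\bar f_1,\dots,\bar f_m$ be the block averages of $\mathbf f$, and let $j(i)$ be the block containing $i$.

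*Proof of Corollary 1.* Let $m$ be the smallest power of 2 with $Lm^{-s}\le\tau$, where $\tau=\sigma\sqrt{m/n}$. Then $m$ is of order $n^{1/(2s+1)}$, $\tau$ is of order $n^{-s/(2s+1)}$, and $|f_i-\bar f_{j(i)}|\le\tau$. Formula (4) reads
$$\mu_m(\mathbf f)=-\tau\sum_{i=1}^nf_i\,e(\bar f_{j(i)}/\tau).$$
The function $e(\cdot)$ is decreasing. For $y\ge0$, it satisfies $e(1-y)\ge yP(Z\ge1)$ and $y\,e(y-1)\le C\exp(-y)$. Separating the negative and the positive coordinates, we obtain
$$\mu_m(\mathbf f)\ge P(Z\ge1)\,d^2(\mathbf f,\mathcal C)-C\tau^2\sum_{f_i>0}\exp(-f_i/\tau).$$
By the margin condition,
$$\sum_{f_i>0}\exp(-f_i/\tau)=\int_0^\infty|\{i,\ 0<f_i\le\tau y\}|\exp(-y)\,dy\le nM\tau^\gamma\,\Gamma(\gamma+1).$$
In view of (11), Condition (a) holds when $d_n^2(\mathbf f,\mathcal C)\ge C(\tau^{2+\gamma}+\sqrt{m\log\log n}/n)$. This is the announced bound. $\square$

Corollary 2 relies on the following lemma, proved at the end of this section.

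**Lemma 3.** *Let $m\ge4$ be even, let $y\in[-L,L]^m$, and let $g$ be the projection of $y$ onto the convex sequences. For each integer $l\ge1$, there is a convex sequence $h$ with at most $Cl\log m$ affine pieces such that $\|g-h\|_\infty\le6L/l^2$.*

*Proof of Corollary 2.* Adding a constant to $\mathbf f$ changes none of the quantities involved, so we assume that $|f_i|\le L$. Choose $m\in\mathcal M$ of order $(n/\sqrt{\log\log n})^{2/(4s+1)}$. By (11), $v_m\le Cnm^{-2s}$. Put $\Delta=d(\Pi_m\mathbf f,K_m)$, and apply Lemma 3 with $y=(\bar f_j)$ and $l=\lceil n^{1/5}\rceil$.

The tangent cone at $h$ is contained in the product of the cones of convex sequences on the affine pieces of $h$. Each factor has statistical dimension at most $8\log(em)$ by [5, Th. 4.1]. Viewing $h$ as an element of $S_m$, we thus have
$$\delta_m(h)\le Cn^{1/5}\log^2n,\qquad\|\Pi_m\mathbf f-h\|\le\Delta+6Ln^{1/10}.$$
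Proposition 1(iii) gives $\mu_m(\mathbf f)\ge\Delta^2/4-Cn^{1/5}\log^2n$. Since $s<1$, the last term is $o(nm^{-2s})$. Condition (a) therefore holds if $\Delta^2\ge Cnm^{-2s}$.

It remains to compare $\Delta$ with $d(\mathbf f,\mathcal C)$. For $z\in\mathbb R^m$, let $\mathcal Iz\in\mathbb R^n$ interpolate the values $z_j$ linearly between the centres of the blocks, with linear extrapolation at both ends. On block $j$, each coordinate of $\mathcal Iz$ is an affine combination of $z_j$ and one neighbour, with coefficients of absolute sum at most 2. Hence
$$\|\mathcal Iz\|\le C\sqrt{n/m}\,\|z\|,\qquad\|\mathbf f-\mathcal Iy\|_\infty\le4Lm^{-s}.$$
As $\mathcal Ig$ is convex,
$$d(\mathbf f,\mathcal C)\le\|\mathbf f-\mathcal Iy\|+\|\mathcal I(y-g)\|\le4L\sqrt n\,m^{-s}+C\Delta,$$
and the corollary follows. $\square$

*Proof of Lemma 3.* The sequence $\max(g,-L)$ is convex and at least as close to $y$ as $g$ is. So $g\ge-L$.

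Put $c_i=g_{i-1}-2g_i+g_{i+1}\ge0$. Let $t$ be the first index with $c_t>0$, or $t=m$ if there is none. Adding to $g$ a small multiple of $((t-i)_+)_i$, of either sign, preserves convexity. Hence $\sum_i(t-i)_+(y_i-g_i)=0$. Since $g$ is affine on $[1,t]$, this gives
$$(1-\lambda)g_1+\lambda g_t\le L,\qquad\lambda=\frac{t-2}{3(t-1)}\le\frac13.$$
Thus $g_1\le2L$, and likewise $g_m\le2L$. With $w_i=\min(i-1,m-i)$, summation by parts yields
$$\sum_{i=2}^{m-1}w_ic_i=g_1+g_m-g_{m/2}-g_{m/2+1}\le6L.$$

We choose two families of knots.

- Starting from 1, move from $a$ to $a+\max(1,\lfloor w_a/l\rfloor)$, stopping at $m/2$, and add the mirror images of these points. This gives at most $Cl\log m$ knots.
- For $j=1,\dots,l$, take the first index, if any, at which the partial sums of $w_ic_i$ reach $6Lj/l$.

Let $h$ interpolate $g$ linearly between the knots, so that $h$ is convex. If $a<b$ are consecutive knots, then $b-a\le w_i/l$ for all $a<i<b$, and $\sum_{a<i<b}w_ic_i\le6L/l$. On $[a,b]$, we conclude that
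$$0\le h-g\le(b-a)\sum_{a<i<b}c_i\le6L/l^2.\qquad\square$$

### 5.5. Proof of Theorem 2

All our lower bounds use the usual Bayesian argument. Suppose that one prior is supported on $\mathcal C$, and that another gives probability tending to 1 to a set $\mathcal F$. If the total variation distance between the two laws of $\mathbf Y$ has upper limit less than $1-\alpha-\beta$, then eventually every level-$\alpha$ test fails somewhere in $\mathcal F$.

Take $\sigma=1$ and $D'=D-1$. Let $\pi$ be the uniform law on $\{\pm\sqrt{k/D'}\}^{D'}$, let $P_\theta=\mathcal N(\theta,I_{D'})$, and let $Q=\int P_\theta\,d\pi(\theta)$.

*Approximation of $Q$.* We use the random coding argument of Han and Verdú [12]. Draw $\theta_1,\dots,\theta_J$ independently from $\pi$, with $J=\lceil e^{(1+\eta)k/2}\rceil$, and set $Q'=J^{-1}\sum_jP_{\theta_j}$.

Let $\mathcal L(\theta,x)=(dP_\theta/dQ)(x)$ and $t=(1+\eta/2)k/2$. Split $\mathcal L$ according to whether it exceeds $e^t$. Bounding the first part by its mean and the second by its variance gives
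$$E\int\Big|\frac{dQ'}{dQ}-1\Big|\,dQ\le2P\big(\log\mathcal L(\theta,X)>t\big)+\sqrt{e^t/J},$$
where $\theta\sim\pi$ and $X\sim P_\theta$.

Now $\log(dP_\theta/dP_0)(X)$ has law $\mathcal N(k/2,k)$. Since $X$ has law $Q$, we have $\log(dP_0/dQ)(X)\le\sqrt k$ with probability at least $1-e^{-\sqrt k}$. The right-hand side above therefore tends to 0. We fix $\theta_1,\dots,\theta_J$ such that the total variation distance between $Q'$ and $Q$ tends to 0.

*Geometry.* Let $K$ be the convex hull of $\theta_0=0,\theta_1,\dots,\theta_J$. By Proposition 1(i), for all $\theta$,
$$\kappa(\theta)\le E\max_{0\le j\le J}\langle\theta_j,\xi\rangle\le\sqrt{2k\log(J+1)}=(\sqrt{1+\eta}+o(1))\,k.$$
Under $\pi$, each $\langle\theta,\theta_j\rangle$ is sub-Gaussian with variance factor $k^2/D'$. Thus
$$E_\pi\max_{0\le j\le J}\langle\theta,\theta_j\rangle\le k\sqrt{2\log(J+1)/D'}=o(k).$$
Since $d(\theta,K)\ge(k-\max_j\langle\theta,\theta_j\rangle)/\sqrt k$, we have $d^2(\theta,K)\ge(1-\eta/2)k$ with $\pi$-probability tending to 1.

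*Passage to a cone.* Let $\mathcal C_H\subset\mathbb R\times\mathbb R^{D'}\simeq S$ be the cone generated by the points $(H,\theta_j)$, $0\le j\le J$. Then
$$\mathcal C_H-(H,0)=\{(u,y),\ u\ge-H,\ y\in(1+u/H)K\}.$$
As $H\to\infty$, the distance to this set converges pointwise to the distance to $\mathbb R\times K$. The squared distances are convex and differentiable, so their gradients converge, and hence so do the projections. These projections are 1-Lipschitz and fix the origin.

By dominated convergence, the values of $\kappa$ and of the distance to $\mathcal C_H$ at $(H,\theta)$ tend to $\kappa(\theta)$ and $d(\theta,K)$. The convergence is uniform over the finite support of $\pi$. We take $\mathcal C=\mathcal C_H$ with $H$ large. The Bayesian argument then applies to the uniform prior on the points $(H,\theta_j)$, $1\le j\le J$, and the law of $(H,\theta)$ under $\pi$. $\square$

### 5.6. Proof of Proposition 2

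*Proof of (i).* Take $m$ as in the proof of Corollary 1. Let $\phi_j(x)$ be the $s$-th power of the distance from $x$ to the complement of $](j-1)/m,j/m[$. If $|\zeta_j|\le1$, the function $F=(L/2)\sum_j\zeta_j\phi_j$ defines a vector of $\mathcal H_s(L)$. The vectors associated with the $(L/2)\phi_j$ are orthogonal. They have a common norm $\sigma a$, with $c\le a\le1$.

For the second term, compare $\mathbf f=0$ with the prior under which the $-\zeta_j$ are independent Bernoulli variables of parameter $\eta/\sqrt m$. The margin condition holds because $F\le0$. The $\chi^2$ divergence equals
$$\big(1+\eta^2(e^{a^2}-1)/m\big)^m-1\le e^{2\eta^2}-1,$$
which is small for small $\eta$. With probability tending to 1, $d^2(\mathbf f,\mathcal C_{\geq 0})\ge\sigma^2a^2\eta\sqrt m/2$. This gives the second term.

The first term matters only when $s\gamma\le1/2$, which we now assume. We match moments, as in [7, 15]. Let $J=\lceil\log n\rceil$, $z_*=-J^{-2}$, and $z_l=\sin^2(l\pi/2J)$ for $0\le l\le J$. Lagrange interpolation gives coefficients $c_l$, of sign $(-1)^l$, such that $u(z_*)=\sum_lc_lu(z_l)$ for all polynomials $u$ of degree at most $J$.

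Take $u(z)=\mathrm T_J(1-2z)$, where $\mathrm T_J$ is the Chebyshev polynomial. This shows that
$$\sum_l|c_l|=\mathrm T_J(1+2J^{-2})\le\cosh2<4.$$
The measures $\sum_l(c_l)_+\delta_{z_l}$ and $\delta_{z_*}+\sum_l(c_l)_-\delta_{z_l}$ have the same mass. After normalisation, they give laws $\nu_0$ and $\nu_1$ with the same first $J$ moments. The law $\nu_0$ is supported on $[0,1]$, we have $\nu_1(\{z_*\})\ge1/4$, and all positive atoms are at least $J^{-2}$.

Draw $\zeta_1,\dots,\zeta_k$ independently from $\nu_0$ or from $\nu_1$, and set the other $\zeta_j$ to 0. Here $k=\lfloor\eta m^{1-s\gamma}J^{-2\gamma}\rfloor\to\infty$. Since $\min(1,y)\le y^{s\gamma}$ for $y\ge0$,
$$|\{i,\ 0<f_i\le t\}|\le\frac{kn}m\min\left\{1,\,2m(2J^2t/L)^{1/s}\right\}\le\frac{kn}m(2m)^{s\gamma}(2J^2t/L)^\gamma.$$
This is at most $nMt^\gamma$ if $\eta$ is small.

Expand the densities of the two mixtures of $\mathcal N(a\zeta,1)$ in Hermite polynomials. The terms of degree at most $J$ agree, so their $L^1$ distance is at most $2(\sum_{l>J}1/l!)^{1/2}=o(1/n)$. The total variation distance between the two laws of $\mathbf Y$ thus tends to 0. Under $\nu_1$, with probability tending to 1,
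$$d_n^2(\mathbf f,\mathcal C_{\ge0})\ge\frac{k\sigma^2a^2}{8nJ^4}\ge c\,n^{-\frac{s(2+\gamma)}{2s+1}}(\log n)^{-4-2\gamma}.$$

*Proof of (ii).* Following [19], we mix over scales. Consider the powers $m$ of 8 that can be written as $m=(n/\sqrt{\log\log n})^{2/(4s+1)}$ with $s\in[s_1,s_2]$. Their number $J$ is of order $\log n$, and $n/m\to\infty$ uniformly over them.

Let $\psi$ be supported on $[0,1]$ and made of four adjacent tents of base $1/4$ and height 1, with signs $+,-,-,+$. Put $\eta=\min(\sigma,L/8)$. Choose $m$ uniformly among the $J$ values, and set
$$F(x)=\eta m^{-s}\sum_{j=1}^m\zeta_j\psi(mx-j+1),$$
where the $\zeta_j$ are independent random signs. Then $\mathbf f\in\mathcal H_s(L)$.

Each bump defines a vector of norm $\sigma a$, with $ma^4\le n^2m^{-4s-1}=\log\log n$. The likelihood ratio of scale $m$ with respect to $P_0$ therefore has second moment $\cosh(a^2)^m\le\sqrt{\log n}$.

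A bump is orthogonal to the affine sequences on its block, and every function of a coarser scale is affine on that block. Vectors of different scales are thus orthogonal, and their likelihood ratios are uncorrelated. The $\chi^2$ divergence of the mixture from $P_0$ is then at most $\sqrt{\log n}/J$, which tends to 0.

Finally, $\mathbf f$ contains $2m$ positive tents, of height $H=\eta m^{-s}$ and half-width $b=n/(8m)$. If $i_0$ is the peak of one of them, consider the $b/2$ disjoint triples $(i-b/2,i,i+b/2)$ with $-b/4\le i-i_0<b/4$. On each triple, the second difference of $\mathbf f$ is at most $-H/2$, whereas that of a convex sequence is nonnegative. Each triple therefore contributes at least $H^2/24$ to $d^2(\mathbf f,\mathcal C_\smile)$. Hence $d_n^2(\mathbf f,\mathcal C_\smile)\ge\eta^2m^{-2s}/192$, as required. $\square$
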